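\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{On the Minimal Size of the Identical Parts of a Reservoir
Coupled to a Small System by a Random Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebowitz and Pastur derived the Gibbs state of an $n$-level system, in an
energy shell of zero width, from a Gaussian random matrix coupling to a
reservoir of $J\to\infty$ parts with continuous spectrum. We ask how many
levels $D$ the parts must have if they are identical. Let $D\to\infty$, with
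the levels lying in $[0,1]$ and having a limiting density. We find an explicit
constant $c_*>0$ with the following property. If $\limsup D/J<c_*$, then, for
any fixed coupling and almost all energies of the system, most eigenstates and
most sufficiently thin shells leave the system in an asymptotically pure
state, and the system does not relax. The constant is sharp: for independent
random levels with a density bounded above and below, and a coupling that
connects all levels of a non-degenerate system, most eigenstates give the
Gibbs state above the threshold. In this example, for almost all energies of
the system, we find the limit law of the reduced state for every shell width.
Pure and Gibbs states coexist when $D=c_*J+O(\sqrt J)$. In contrast, the decay
and integrability conditions of Lebowitz and Pastur can be dropped if the
system is non-degenerate and each of its levels is coupled.
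\end{abstract}

\section{Introduction}

A small quantum system $S$ in contact with a reservoir $R$ is usually
described by the Gibbs density matrix
\begin{equation}
\rho_G=e^{-\beta H_S}/\Tr e^{-\beta H_S}. \label{gibbs}
\end{equation}
The textbook derivation neglects the interaction. Lebowitz and Pastur
\cite{LP15}, extending \cite{LP04,LLP07}, gave a model in which it need not be
neglected:
\begin{equation}
H=H_0+\Sigma\otimes W,\qquad H_0=H_S\otimes\mathbf 1+\mathbf 1\otimes H_R,
\label{ham}
\end{equation}
where $W$ is an $N\times N$ GUE matrix. They let $N\to\infty$, take the density
of states of $R$ to be a convolution power $q^{*J}$, shrink the microcanonical
shell to a point, and finally let $J\to\infty$. The outcome is (\ref{gibbs})
for every fixed $\Sigma$.

Three things are assumed there about the $J$ parts of the reservoir. Their
density of states $q$ decays superexponentially at $-\infty$, and it belongs to
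$L^a$ for some $a>1$. The third assumption lies in the order of the limits:
each part becomes infinitely large before the number of parts grows. We show
that the first two assumptions can be dropped under mild conditions on $H_S$
and $\Sigma$. The third is a real restriction, and our main purpose is to
measure it.

We take $J$ identical parts with $D$ levels each, so that $N=D^J$ and the
density of states is exactly a convolution power. Its coarse grained value
$\mu$ at a thermal energy is exponentially small, $\mu\approx e^{-JI}$, and the
golden rule gives the states a width of order $\mu$. The usual criterion for
thermalization asks for many states within this width, i.e., $N\mu^2\gg1$
(cf.\ \cite{De91,CC22}). It holds by a superexponential margin as soon as
$D\to\infty$.

Nevertheless, the Gibbs form fails in thin shells unless $D$ is at least
proportional to $J$. Permuting the parts does not change the energy, so the
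reservoir has only about $e^{J\cS}$ distinct typical energies, where $J\cS$ is
the entropy of the occupation numbers. The interaction breaks this symmetry
and has norm of order one, but it does not wash the structure out. The correct
criterion turns out to be $\cS>I$, which amounts to $D>c_*J$. The dimension of
the reservoir must therefore be at least $e^{(1+o(1))J\log J}$. At the
threshold the eigenstates do not pass gradually from one behavior to the
other. They split into two populations at the same energy, one pure on $S$ and
one Gibbsian, and only the proportions change.

The closest earlier results concern matrices $H_0+\lambda W$ with a Wigner
matrix $W$ acting on the whole space. Their eigenvectors were studied in
\cite{SW19,Be20} when $H_0$ has a regular spectrum. Cipolloni, Erd\H os and
Henheik \cite{CEH26} recently proved local laws and eigenstate thermalization
bounds for arbitrary $H_0$. These are expressed through the solution of a Dyson
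equation, which has to be analyzed for each $H_0$. The interaction in
(\ref{ham}) is not a Wigner matrix, and most of our work is such an analysis
for a highly irregular spectrum. Non-thermal states of a two-level system
coupled to degenerate bands were discussed in \cite{SM07}. Macroscopic
thermalization for slightly perturbed degenerate Hamiltonians was proved in
\cite{RSTTV}, but it does not determine the state of a small subsystem. We know
of no earlier bound on the size of the parts.

Section 2 fixes the model and Section 3 states the results. Sections 4 and 5
contain the facts we need about the reservoir and the resolvent. The three
results are proved in Sections 6, 7 and 8. Computations of a standard kind are
placed in the Appendix.

\section{Model}

Let $n\ge2$ and $H_S=\sum_{\alpha=1}^nh_\alpha P_\alpha$, where
$P_\alpha=|\alpha\rangle\langle\alpha|$ for a fixed orthonormal basis and the
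$h_\alpha$ are distinct. We write $\rho_G=\sum g_\alpha P_\alpha$. The
hermitian $n\times n$ matrix $\Sigma$ is fixed, and $W$ is the centered
hermitian Gaussian matrix with $\E W_{jk}W_{lm}=\delta_{jm}\delta_{kl}/N$.

Each part has levels $x_1,\dots,x_D\in[0,1]$, which may depend on $J$. We
assume that $D=D_J\to\infty$ and that $D^{-1}\sum\delta_{x_i}$ converges weakly
to a probability density $q$. Fix $\beta>0$ and put
\begin{gather*}
p_i=\frac{e^{-\beta x_i}}{\sum_le^{-\beta x_l}},\qquad
\bar x=\sum p_ix_i,\qquad \sigma^2=\sum p_i(x_i-\bar x)^2,\\
I_J=\sum p_i\log(Dp_i),\qquad \mu=(2\pi J\sigma^2)^{-1/2}e^{-JI_J}.
\end{gather*}
The operator $H_R$ on $(\mathbb C^D)^{\otimes J}$ is the sum of the
Hamiltonians of the parts minus $J\bar x$. Thus the mean energy at inverse
temperature $\beta$ is zero. We denote the product eigenvectors of $H_R$ by
$|j\rangle$ and their energies by $E_j$, and set $\nu=N^{-1}\sum\delta_{E_j}$.
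A product vector with occupation numbers $k=(k_1,\dots,k_D)$, $\sum k_i=J$, has
energy $E(k)=\sum k_i(x_i-\bar x)$. There are $J!/\prod k_i!$ such vectors. If
$D\to\infty$ at fixed $J$, then $\nu$ tends to a shift of $q^{*J}$, as in
\cite{LP15}.

Fix a bounded interval $\Delta$ of positive length and widths
$\delta=\delta_J\ge0$. If $\delta>0$, we assume that $|\Delta|/\delta$ is an
integer and cut $\Delta$ into disjoint intervals of length $\delta$, called
\emph{shells}. Take any orthonormal eigenbasis of $H$, measurable in $W$, and
choose $\psi$ uniformly among its vectors with eigenvalue
$\lambda_\psi\in\Delta$. If $\Delta'$ is the shell containing $\lambda_\psi$,
we set
\begin{equation}
\rho^{(\delta)}=\frac{\Tr_R\chi_{\Delta'}(H)}{\Tr\chi_{\Delta'}(H)}
\quad(\delta>0),\qquad \rho^{(0)}=\Tr_R|\psi\rangle\langle\psi| ,
\end{equation}
where $\chi$ denotes an indicator. So $\rho^{(\delta)}$ is the reduced
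microcanonical state of a typical shell. Its law refers to $W$ and to the
choice of $\psi$, the levels $x_i$ being fixed.

\section{Results}

Let $\cH(t)$ be the entropy of the Poisson distribution with mean $t$. Put
$u(x)=e^{-\beta x}/\int e^{-\beta y}q(y)dy$ and
\begin{equation}
I=\int u\log u\;q\,dx>0,\qquad \cS(c)=c\int\cH(u/c)\,q\,dx,\qquad
\cS_J=\frac1J\sum_{i=1}^D\cH(Jp_i).
\end{equation}
Then $I_J\to I$, and $\cS_J\to\cS(c)$ if $D/J\to c\in(0,\infty)$. For a Poisson
variable $\bk$ with mean $t$ we have $\cH(t)=t\log(e/t)+\E\log\bk!$, hence
\[
\cH''(t)=\E\log\Big(1+\frac1{\bk+1}\Big)-\frac1t<\E\frac1{\bk+1}-\frac1t<0 .
\]
It follows that $\cS$ increases strictly and continuously from $0$ to $\infty$.
We define $c_*=c_*(\beta,q)$ by
\begin{equation}
\cS(c_*)=I. \label{cstar}
\end{equation}
The formula for $\cH$ gives $c_*\le e^{2I-1}$. For the uniform density it gives
$c_*\sim e^{-3}\beta^2$ as $\beta\to\infty$.

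Our first result is the lower bound. It holds for every choice of the levels
allowed in Section 2.

\medskip
\textit{\textbf{I.} Suppose that $\limsup D/J\le\bar c$ with $0<\bar c<c_*$,
and that $0\le\delta\le e^{-rJ}$ with $r>\cS(\bar c)$. Then for every $\Sigma$
and Lebesgue almost every $h=(h_1,\dots,h_n)$:}

(i) \textit{the law of $\rho^{(\delta)}$ converges weakly to the law which gives
probability $g_\alpha$ to the pure state $P_\alpha$;}

(ii) \textit{the system does not relax: if $\varrho_\alpha$ is the density
matrix proportional to $P_\alpha\otimes\chi_{\Delta-h_\alpha}(H_R)$, then}
\[
\E\,\sup_{t\in\mathbb R}\|e^{-itH}\varrho_\alpha e^{itH}-\varrho_\alpha\|_1
\to0 .
\]

The second result shows that $c_*$ cannot be increased, and describes the
transition. For $0<c<\infty$ let $\bk_x$ be Poisson with mean $u(x)/c$ and
define $v>0$ by
\begin{equation}
v^2=\min_{b_0,b_1}\;c\int\mathbf{Var}\{\log\bk_x!-(b_0+b_1x)\bk_x\}\,q(x)dx .
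\label{v}
\end{equation}
With $\Phi$ the standard normal distribution function, put
\begin{equation}
\theta=\max(\delta,\mu),\qquad a_J=\frac{J\cS_J+\log\theta}{\sqrt J},\qquad
\kappa_J=\Phi(a_J/v). \label{kappa}
\end{equation}
For $c=\infty$ put $\kappa_J=1$.

\medskip
\textit{\textbf{II.} Let $x_1,x_2,\dots$ be independent with a density $q$
bounded above and away from zero on $[0,1]$, and let $D/J\to c\in(0,\infty]$.
Suppose that the graph on $\{1,\dots,n\}$ whose edges are the pairs with
$\Sigma_{\alpha\gamma}\ne0$ is connected. Then for almost every realization of
the levels, every sequence $\delta$, almost every $h$ and every continuous
function $\phi$,}
\begin{equation}
\E\phi(\rho^{(\delta)})-\kappa_J\,\phi(\rho_G)
-(1-\kappa_J)\sum_\alpha g_\alpha\phi(P_\alpha)\to0. \label{mix}
\end{equation}
\textit{If $\kappa_J\to1$, this holds for every $h$ with distinct coordinates.
In particular, if $c>c_*$, then $\rho^{(\delta)}\to\rho_G$ in probability for
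every $\delta\ge0$.}

\medskip
\textbf{Remark.} For $\delta=e^{-(r+o(1))J}$ the state is thus Gibbsian if
$\cS(c)>\min(r,I)$ and pure if $\cS(c)<\min(r,I)$. Now let $\delta=0$ and
$D=c_*J+O(\sqrt J)$. By the central limit theorem for the levels, $a_J$ is
bounded in probability. Both kinds of eigenvectors then occur in positive
proportion in every fixed $\Delta$, and all other kinds are negligible. Note
that I and II concern most eigenvectors rather than all, and that I uses the
exact identity of the parts.

\medskip
The last result is in the original setting of \cite{LP15}, where $N\to\infty$
is taken first. Let $\nu$ be $q^{*J}$ shifted by $-Jx_0$. Let $e_J$ be the
limit of the matrix measure $N^{-1}\Tr_R\chi_{(\cdot)}(H)$, i.e., the measure
whose Stieltjes transform is the solution $f$ of (\ref{dyson}) below.

\medskip
\textit{\textbf{III.} Let $q$ be any probability density on $\mathbb R$ with
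positive mass on both sides of $x_0$, and let $\beta\in\mathbb R$ minimize
$\int e^{-\beta(x-x_0)}q(x)dx\in(0,\infty]$. Suppose that the $h_\alpha$ are
distinct and that $\Sigma P_\alpha\ne0$ for all $\alpha$. Then
$e_J(\Delta')/\Tr e_J(\Delta')\to\rho_G$ uniformly over all intervals
$\Delta'\subset\Delta$ of positive length.}

\medskip
\textbf{Remark.} Here the interaction is essential. Let $\Sigma=0$ and
$x_0=h_1=0$, and take the classical example \cite{GK54}
$q(x)=C/(|x|\log^2|x|)$, $|x|<1/2$. For small $\delta$ we have
$\nu([-\delta,\delta])\ge(2C/\log(J/\delta))^J$, while $q^{*J}$ is bounded near
every non-zero point. So for each $J$ the state of the shell
$[-\delta,\delta]$ tends to $P_1$ as $\delta\to0$.

\section{Spectrum of the Reservoir}

Below, $C$ and $b$ are positive constants independent of $J$. It is enough to
prove I and II along subsequences on which $D/J\to c\in[0,\infty]$ and, if
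$0<c<\infty$, $a_J\to a\in[-\infty,\infty]$. The exceptional null sets will be
defined using the whole sequence. Put $\kappa=\Phi(a/v)$, with $\kappa=0$ if
$c=0$ and $\kappa=1$ if $c=\infty$. Under the assumptions of I we always have
$\kappa=0$.

Let $w_k=J!\prod p_i^{k_i}/k_i!$ be the multinomial weights. Since
$\log(Dp_i)=I_J-\beta(x_i-\bar x)$, we have
\begin{equation}
\nu(dE)=\mu e^{\beta E}m_1(dE),\qquad
m_\tau:=(2\pi J\sigma^2)^{1/2}\sum_kw_k\,\tau(\xi(k))\,\delta_{E(k)}.
\label{tilt}
\end{equation}
Here either $\tau\equiv1$, or $0<c<\infty$ and $\tau\in C_0^\infty(\mathbb R)$,
$0\le\tau\le1$. To define $\xi$, let $\bk_i$ be independent Poisson variables
with means $Jp_i$ and let $\ell_i(l)=-\log\mathbf P\{\bk_i=l\}$. Put
$\xi(k)=J^{-1/2}(\sum\ell_i(k_i)-J\cS_J)$. The weights $w_k$ are the law of
$(\bk_i)$ given $\sum\bk_i=J$, so that
\begin{equation}
-\log w_k=J\cS_J+\sqrt J\,\xi(k)+O(\log J). \label{surp}
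\end{equation}
Let $\bar\tau$ be the mean of $\tau$ under the centered normal law of variance
$v^2$ (so $\bar\tau=1$ if $\tau\equiv1$). Write
$\varphi_J(t)=\sum p_ie^{it(x_i-\bar x)}$ and $\hat m(t)=\int e^{itE}m(dE)$. The
following local limit theorem is proved in Appendix (i).

\begin{lemma}\label{llt}
Let $1\le T_J\le2J^3$ and $\limsup_J\sup_{1\le|t|\le T_J}|\varphi_J(t)|<1$. Let
$V_J$ be continuous integrable functions such that the $\hat V_J$ are uniformly
bounded, vanish outside $[-T_J,T_J]$, and satisfy $\hat V_J(t/\sqrt J)\to1$ for
each $t$. Then $m_\tau*V_J\to\bar\tau$ locally uniformly.
\end{lemma}

A constant $T_J$ is always admissible, because $\varphi_J$ converges locally
uniformly to the characteristic function of a density. The indicator of an
interval can be squeezed between integrable functions with compactly supported
Fourier transforms and nearly equal integrals. Hence $m_\tau\to\bar\tau\,dE$
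vaguely.

Call $k$ \emph{heavy} if $w_k\ge J^9\theta$ and \emph{light} otherwise. We use
the same words for the corresponding product vectors and energies, and split
$\nu=\nu^{\rm h}+\nu^{\rm l}$ accordingly. We claim that, vaguely,
\begin{equation}
\mu^{-1}\nu^{\rm h}\to(1-\kappa)e^{\beta E}dE,\qquad
\mu^{-1}\nu^{\rm l}\to\kappa e^{\beta E}dE. \label{vague}
\end{equation}
The sum of the two relations is the case $\tau\equiv1$. Let $0<c<\infty$. By
(\ref{surp}), for large $J$ the measure $\mu e^{\beta E}m_\tau$ is dominated by
$\nu^{\rm l}$ if $\tau$ is supported in $(-a,\infty)$, and by $\nu^{\rm h}$ if
$\tau$ is supported in $(-\infty,-a)$. This gives both lower bounds, hence
(\ref{vague}). The case $c=0$ occurs only in I. There $\theta$ is
exponentially small and there are only $\binom{J+D-1}{J}=e^{o(J)}$ vectors $k$,
so the total light weight is exponentially small. If $c=\infty$, then
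$w_k\le(CJ/D)^J$ and no $k$ is heavy for large $J$.

For random levels the light part is flat even below the scale $\theta$. The
proof is a second moment argument of the kind used for random subset sums
\cite{IN96,BCP01}. Let $U_\eta$ be the triangular probability density on
$[-\eta,\eta]$.

\begin{lemma}\label{flat}
Under the assumptions of II, for almost every realization of the levels and
with $\eta_1=J^{-8}\theta$, we have
$\mu^{-1}\nu^{\rm l}*U_{\eta_1}\to\kappa e^{\beta E}$ in $L^1_{\rm loc}$.
\end{lemma}

\begin{proof}
If $c<\infty$, fix a rational $a_*$ and a function $\tau$ supported in
$(a_*,\infty)$, and put $\eta_*=\exp(-J\cS_J-a_*\sqrt J)$. If $c=\infty$, take
$\tau\equiv1$ and $\eta_*=e^{-2IJ}$. We will show that almost surely
\begin{equation}
m_\tau*U_\eta\to\bar\tau\ \text{ in }L^1_{\rm loc}\quad
\text{for all sequences }\eta\in[\eta_*,1]. \label{mflat}
\end{equation}
This suffices. Indeed, $\eta_1\ge\eta_*$ for large $J$ if $a_*>-a$ or
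$c=\infty$. By (\ref{vague}), the non-negative measure
$\mu^{-1}\nu^{\rm l}-e^{\beta E}m_\tau$ then has mass
$O(\kappa-\bar\tau)+o(1)$ on bounded sets. A fixed countable family of pairs
$(a_*,\tau)$ makes $\kappa-\bar\tau$ arbitrarily small. If $\kappa=0$, the
lemma already follows from (\ref{vague}).

Round each $x_i$ down to a multiple $\tilde x_i$ of $J^{-3}$, and mark by a
tilde the quantities computed from the rounded levels. Uniformly in $k$, each
of $\tilde w_k/w_k-1$, $\tilde\xi(k)-\xi(k)$ and $\tilde\eta_*/\eta_*-1$ is
$O(J^{-2})$. So $m_\tau$ differs by $O(J^{-3/2})$ in total variation from
\[
m'=(2\pi J\sigma^2)^{1/2}\sum_kw'_k\,\delta_{E(k)},\qquad
w'_k=\tilde w_k\tau(\tilde\xi(k)),
\]
in which the positions of the atoms are not rounded. Let $w_*=\max w'_k$. If
$c<\infty$, then $w_*\le C\tilde\eta_*e^{-b\sqrt J}$ by (\ref{surp}), and
$\tilde\eta_*\le Ce^{-bJ}$. If $c=\infty$, then $w_*\le(CJ/D)^J$.

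Given the $\tilde x_i$, the $x_i$ are independent, with densities between
$bJ^3$ and $CJ^3$ on intervals of length $J^{-3}$. Their characteristic
functions are at most $1-b$ in modulus for $|t|\ge J^3$, and have squared $L^2$
norm at most $CJ^3$. Let $d(k,k')$ be the number of coordinates in which $k$
and $k'$ differ. If $k\ne k'$, then $d(k,k')\ge2$, since both have sum $J$.
Expand $|\widehat{m'}|^2$ and, in each off-diagonal term, apply the Schwarz
inequality to two of these coordinates. This yields
\begin{multline*}
\E\Big\{\int_{|t|\ge J^3}|\widehat{m'}(t)|^2\min\big(1,(\tilde\eta_*t)^{-2}\big)
dt\;\Big|\;\tilde x\Big\}\\
\le CJ\frac{w_*}{\tilde\eta_*}
+CJ^4\sum_{k\ne k'}w'_kw'_{k'}(1-b)^{d(k,k')-2}.
\end{multline*}
For each $k$, at most $(D(J+1))^{\sqrt J}$ vectors $k'$ have
$d(k,k')\le\sqrt J$. Their total weight is exponentially small by the bounds on
$w_*$. Hence the right side is $O(e^{-b\sqrt J})$, and the integral tends to
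zero almost surely.

Let $V$ be a Schwartz function with $\hat V=1$ on $[-1,1]$ and $\hat V=0$
outside $[-2,2]$, and let $V_J(E)=J^3V(J^3E)$. For $\eta\ge\eta_*$ we have
$|\hat U_\eta(t)|^2\le C\min(1,(\tilde\eta_*t)^{-2})$. By the Plancherel
theorem, $(m'-m'*V_J)*U_\eta\to0$ in $L^2$. Therefore
$(m_\tau-m_\tau*V_J)*U_\eta\to0$ in $L^1_{\rm loc}$.

Finally, the Hoeffding inequality on a grid of mesh $J^{-1}$ shows that almost
surely $\sum p_ie^{itx_i}-\int e^{itx}uq\,dx\to0$ uniformly in $|t|\le2J^3$. So
Lemma \ref{llt} applies to $V_J*U_\eta$ with $T_J=2J^3$, and (\ref{mflat})
follows.
\end{proof}

\section{Resolvent and Renormalized Levels}

Let $s(z)=\int(E-z)^{-1}\nu(dE)$. For $\Im z>0$ the equation of \cite{LP15} is
\begin{equation}
X=\cF_z(X):=\int M_X(E)\,\nu(dE),\qquad
M_X(E)=(E+H_S-z-\Sigma X\Sigma)^{-1}. \label{dyson}
\end{equation}
It has exactly one solution $f(z)$ with $\Im f(z)>0$; see \cite{LP15,HRS07} and
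Appendix (ii). Since
\begin{equation}
\Im\cF_z(X)=\int M_X\,(\Im z+\Sigma\,\Im X\,\Sigma)\,M_X^*\,d\nu, \label{imF}
\end{equation}
every fixed point with $\Im z+\Sigma\,\Im X\,\Sigma>0$ equals $f(z)$. We write
$M(E,z)=M_{f(z)}(E)$, $M(E,\bar z)=M(E,z)^*$, $G(z)=(H-z)^{-1}$ and
$\langle\,\cdot\,\rangle=N^{-1}\Tr_R$.

We use Theorem 2.8 of \cite{BBH23}. It states that for a centered hermitian
Gaussian matrix $\mathcal V$ and $\eta=\Im z>0$,
\[
\|\E(H_0+\mathcal V-z)^{-1}-M(z)\|\le
\|\mathrm{Cov}\,\mathcal V\|\,\|\E\mathcal V^2\|\,\eta^{-5}.
\]
Here $\mathrm{Cov}\,\mathcal V$ is the covariance matrix of the entries, and
$M(z)$, the Stieltjes transform of the free model, solves
$M=(H_0-z-\E\mathcal VM\mathcal V)^{-1}$ with $\Im M>0$. For
$\mathcal V=\Sigma\otimes W$ we have
$\E\mathcal VM\mathcal V=\Sigma\langle M\rangle\Sigma$ and
$\|\mathrm{Cov}\,\mathcal V\|=\Tr\Sigma^2/N$. Thus
\begin{equation}
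\|\E G(z)-M(z)\|\le CN^{-1}\eta^{-5},\qquad M(z)=\bigoplus_jM(E_j,z).
\label{one}
\end{equation}
Appendix (iii) shows that for an $n\times n$ matrix $A$ and
$z'\in\{z,\bar z\}$, the matrix $Y=\E\langle G(z)AG(z')\rangle$ satisfies, for
$\eta\le1$,
\begin{equation}
Y=\int M(E,z)(A+\Sigma Y\Sigma)M(E,z')\,\nu(dE)+O(N^{-1}\eta^{-8}). \label{two}
\end{equation}
We will use these bounds with $\eta\ge\mu/J\ge e^{-CJ}$. Since $N=D^J$ and
$D\to\infty$, both errors are $o(\mu)$.

We next separate the effect of the distant levels. This step uses only that
$\nu\to0$ vaguely. Let $h$ range over a small closed cube of vectors with
distinct coordinates, and fix $L\ge3+\sup_\Delta|\lambda|+\sup\|H_S\|$. Let
$\nu_1$ be the restriction of $\nu$ to $[-L,L]$ and $\nu_0=\nu-\nu_1$. Denote
their Stieltjes transforms by $s_1$ and $s_0$. For $X$ in a fixed small ball,
\[
H_S-\Sigma X\Sigma=\sum_\alpha h_\alpha(X)P_\alpha(X),\qquad
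h_\alpha(X)=h_\alpha-(\Sigma X\Sigma)_{\alpha\alpha}+O(\|X\|^2),
\]
with analytic eigenvalues and eigenprojections, $P_\alpha(0)=P_\alpha$. With
$\zeta_\alpha=z-h_\alpha(X)$ we have
$M_X(E)=\sum P_\alpha(X)/(E-\zeta_\alpha)$. Hence
$\cF_z(X)=\sum s(\zeta_\alpha)P_\alpha(X)$ and
\begin{equation}
\int M_XZM_X^*\,d\nu=\sum_{\alpha,\gamma}
\frac{s(\zeta_\alpha)-\overline{s(\zeta_\gamma)}}{\zeta_\alpha-\bar\zeta_\gamma}
P_\alpha(X)ZP_\gamma(X)^*. \label{MM}
\end{equation}

The function $s_0$ is analytic in the disc $|z|<L$, is real on its diameter,
and tends to zero locally uniformly there. By the Cauchy estimates, the map
$X\mapsto\sum s_0(\zeta_\alpha)P_\alpha(X)$ tends to zero together with its
derivatives in $X$, $z$ and $h$. For real $z=\lambda$ with
$\dist(\lambda,\Delta)\le1$ it therefore has a unique small fixed point
$f_0(\lambda)$. This matrix is hermitian and tends to zero with its first
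derivatives. Put
\begin{equation}
\omega_\alpha(\lambda)=\lambda-h_\alpha(f_0(\lambda))=\lambda-h_\alpha+o(1),
\label{omega}
\end{equation}
where the $o(1)$ is in $C^1$ with respect to $(\lambda,h)$. Let
$\lambda_\alpha$ be the inverse function of $\omega_\alpha$. Then
$\lambda_\alpha(E_j)$ is the renormalized energy of
$|\alpha j\rangle=|\alpha\rangle\otimes|j\rangle$. For $z=\lambda+i\eta$ and
$X=f_0(\lambda)+Z$, with $\eta\to0$ and $Z\to0$, we obtain
\begin{equation}
\begin{split}
\zeta_\alpha&=\omega_\alpha(\lambda)+i\eta+(\Sigma Z\Sigma)_{\alpha\alpha}
+o(\|Z\|),\\
\cF_z(X)-f_0(\lambda)&=\sum_\alpha s_1(\zeta_\alpha)(P_\alpha+o(1))
+o(\eta+\|Z\|).
\end{split}\label{exp}
\end{equation}

We also need the number of eigenvalues in $\Delta$. Put
\[
\cN=N\mu\,\Tr e^{-\beta H_S}\int_\Delta e^{\beta\lambda}d\lambda .
\]

\begin{lemma}\label{count}
$\E|\Tr\chi_\Delta(H)-\cN|=o(\cN)$.
\end{lemma}

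\begin{proof}
For $H_0$ in place of $H$ this follows from (\ref{vague}). Let $G=G(i)$ and
$G_0=(H_0-i)^{-1}$. Then $G-G_0=-G_0\mathcal VG_0(1-\mathcal VG)$. For large
fixed $K$ and $Q=\chi_{[-K,K]}(H_R)$,
\[
\|G_0\mathcal VG_0\|\le C\|QWQ\|+C\|W\|/K,\qquad
\E\|QWQ\|\le C(\Tr Q/N)^{1/2}\to0 .
\]
By Gaussian concentration, for each $\varepsilon>0$ we have
$\|G-G_0\|<\varepsilon$ outside an event of probability $O(e^{-bN})$. By the
Stone--Weierstrass theorem the same holds for $\|\phi(H)-\phi(H_0)\|$, where
$\phi$ is any fixed continuous function of compact support. Take $\phi=1$ on
$\Delta$, with support in a slightly larger interval $\Delta^+$. Then
$\|(1-\chi_{\Delta^+}(H_0))\chi_\Delta(H)\|<1$, which implies
$\Tr\chi_\Delta(H)\le\Tr\chi_{\Delta^+}(H_0)$. The lower bound follows in the
same way with a slightly smaller interval.
\end{proof}

So the probability that $\psi$ has a given property is, up to $o(1)$, the
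expected number of such eigenvectors divided by $\cN$.

Finally, any two orthogonal projections $\Pi,\Pi'$ satisfy
\begin{gather*}
\|\Pi-\Pi'\|_2^2=2\Tr\Pi(1-\Pi')+\Tr\Pi'-\Tr\Pi,\\
\|\Pi-\Pi'\|_1\le(\Tr\Pi+\Tr\Pi')^{1/2}\|\Pi-\Pi'\|_2 .
\end{gather*}
With the Schwarz inequality this gives the following fact.

\begin{lemma}\label{proj}
Let $\Pi_l$ be non-random and $\Pi'_l$ random orthogonal projections. Suppose
that $\sum\Tr\Pi_l=O(\cN)$, $\E\sum\Tr\Pi_l(1-\Pi'_l)=o(\cN)$ and
$\E\sum\Tr\Pi'_l\le\sum\Tr\Pi_l+o(\cN)$. Then
$\E\sum\|\Pi_l-\Pi'_l\|_1=o(\cN)$.
\end{lemma}

\section{Pure States}

We show that the heavy vectors give narrow spectral lines, and that lines
belonging to different levels of $S$ do not overlap. Let $\Omega$ be the set of
$y\in\mathbb R$ that are at distance at least $J^6\theta$ from all heavy
energies and satisfy
\begin{equation}
\nu_1([y-t,y+t])\le J^3\mu t\quad\text{for all }t>0. \label{max}
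\end{equation}
There are at most $(J^9\theta)^{-1}$ heavy energies, and
$\nu_1(\mathbb R)=O(\mu)$. The Hardy--Littlewood maximal inequality therefore
gives
\begin{equation}
|\mathbb R\setminus\Omega|\le CJ^{-3}. \label{small}
\end{equation}

\begin{lemma}\label{line}
Let $\lambda\in\Delta$, $E_j=\omega_\alpha(\lambda)$ and
$J^6\mu\le d\le C/J$. Suppose that $\dist(\omega_\gamma(\lambda),\Omega)\le d$
for all $\gamma$. Then, uniformly,
\[
\E\langle\alpha j|\chi_{[\lambda-d/10,\lambda+d/10]}(H)|\alpha j\rangle=1-o(1).
\]
\end{lemma}

\begin{proof}
In (\ref{exp}) take $\eta=d/10$ and $\|Z\|\le\varepsilon d$, with a small fixed
$\varepsilon$. Then $\Im\zeta_\gamma\ge d/20$, and $\zeta_\gamma$ is within
$2d$ of a point $y\in\Omega$. By (\ref{max}),
\[
|s_1(\zeta_\gamma)|\le C\int\frac{\nu_1(dE)}{|E-y|+d}
\le CJ^3\mu\log\frac1d\le CJ^4\mu=o(d).
\]
Thus $\cF_z(X)-f_0(\lambda)=o(d)$. By the Brouwer theorem $\cF_z$ has a fixed
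point with $Z=o(d)$, and by (\ref{imF}) it is $f(z)$. At this point
$E_j-\zeta_\alpha=-i\eta(1+o(1))$, while $E_j-\zeta_\gamma$ is bounded away
from zero for $\gamma\ne\alpha$. Now (\ref{one}) gives
\[
\E\Big\langle\alpha j\Big|\frac{\eta^2}{(H-\lambda)^2+\eta^2}\Big|\alpha j
\Big\rangle=\eta\,\Im M(E_j,z)_{\alpha\alpha}+o(1)=1-o(1).
\]
The function $\eta^2/(x^2+\eta^2)$ is at most $1$, and at most $1/2$ for
$|x|\ge\eta$. The lemma follows.
\end{proof}

For a heavy energy $y\in\omega_\alpha(\Delta)$, call the pair $(\alpha,y)$
\emph{resonant} if $\omega_\gamma(\lambda_\alpha(y))\notin\Omega$ for some
$\gamma\ne\alpha$. We remove the resonances by averaging over $h$, as is usual
in localization theory. The set $\Omega$ does not depend on $h$ in our cube. By
(\ref{omega}), the derivative of $\omega_\gamma(\lambda_\alpha(y))$ in
$h_\gamma$ is $-1+o(1)$ whenever $\dist(y+h_\alpha,\Delta)<1/2$. So by
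(\ref{small}) a given pair is resonant only for a set of $h$ of measure
$O(J^{-3})$. By the Fubini theorem,
\[
\int\sum_J\mu^{-1}\nu_1\{y:(\alpha,y)\text{ is resonant}\}\,dh<\infty ,
\]
the sum being over all large $J$. Countably many cubes cover all $h$ with
distinct coordinates. Hence for almost every $h$ the resonant energies have
$\nu$-mass $o(\mu)$. We fix such an $h$.

For a heavy energy $y$ put $d(y)=\dist(y,\Omega)$, so that
$J^6\theta\le d(y)\le CJ^{-3}$. Consider the intervals
\begin{equation}
|\lambda-\lambda_\alpha(y)|\le d(y)/10,\qquad(\alpha,y)\text{ non-resonant}.
\label{lines}
\end{equation}
For given $\alpha$, let $B_\alpha$ be the union of the shells that meet one of
them. If $\delta=0$, let $B_\alpha$ be the part of $\Delta$ that they cover.
Put $B=\bigcup B_\alpha$.

The $\theta$-neighborhood of $B_\alpha$ is covered by the intervals
(\ref{lines}) with $10$ replaced by $8$. Their images under $\omega_\alpha$
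avoid $\Omega$. Thus \emph{the $\theta$-neighborhood of $B$ has measure}
$o(1)$.

Moreover, \emph{the sets $B_\alpha$ are disjoint}. Let $(\alpha,y)$ and
$(\gamma,y')$ be non-resonant with $\alpha\ne\gamma$. Then
$\omega_\gamma(\lambda_\alpha(y))$ lies in $\Omega$, so its distance from $y'$
is at least $d(y')$. By (\ref{omega}) and symmetry,
\[
|\lambda_\alpha(y)-\lambda_\gamma(y')|\ge\tfrac12\max(d(y),d(y'))
>\tfrac18(d(y)+d(y')).
\]

Let $\Pi_\alpha$ project onto the span of the vectors $|\alpha j\rangle$ with
$j$ heavy and $E_j\in\omega_\alpha(\Delta)$. By the choice of $h$ and
(\ref{vague}), all but $o(\cN)$ of these vectors are non-resonant and have
their interval (\ref{lines}) inside $\Delta$. Lemma \ref{line} applies to them
with $d=d(E_j)$. We obtain
\begin{equation}
\Tr\Pi_\alpha=((1-\kappa)g_\alpha+o(1))\cN,\qquad
\E\Tr\Pi_\alpha(1-\chi_{B_\alpha}(H))=o(\cN). \label{heavy}
\end{equation}

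Suppose now that
\begin{equation}
\E\Tr\chi_B(H)\le(1-\kappa+o(1))\cN. \label{room}
\end{equation}
Then Lemma \ref{proj} gives
\begin{equation}
\E\|\Pi_\alpha-\chi_{B_\alpha}(H)\|_1=o(\cN). \label{close}
\end{equation}
In particular $\E\Tr(1-P_\alpha)\chi_{B_\alpha}(H)=o(\cN)$. This trace is the
sum of $1-\rho^{(\delta)}_{\alpha\alpha}$ over the eigenvectors with
$\lambda_\psi\in B_\alpha$, because $B_\alpha$ is a union of shells when
$\delta>0$. Hence (\ref{close}) implies
\begin{equation}
\mathbf P\{\lambda_\psi\in B_\alpha\}\to(1-\kappa)g_\alpha,\qquad
\E\,\chi_{B_\alpha}(\lambda_\psi)\|\rho^{(\delta)}-P_\alpha\|\to0. \label{pure}
\end{equation}

Under the assumptions of Result I we have $\kappa=0$, so (\ref{room}) follows
from Lemma \ref{count}. Then (\ref{pure}) is assertion (i). By (\ref{vague}),
$P_\alpha\otimes\chi_{\Delta-h_\alpha}(H_R)$ has trace $(g_\alpha+o(1))\cN$ and
differs from $\Pi_\alpha$ by $o(\cN)$ in trace norm. Since
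$\chi_{B_\alpha}(H)$ commutes with $H$, (\ref{close}) gives (ii). This proves
Result I.

\section{Gibbs States and Coexistence}

We now prove Result II. If $\kappa=0$, Section 6 has already done so. Let
$\kappa>0$. If $\kappa=1$, we take $B_\alpha=\emptyset$; then (\ref{heavy})
follows from (\ref{vague}) and no exceptional set of $h$ arises. In all cases
it suffices to prove (\ref{close}) and
\begin{equation}
\E\,\chi_{\Delta\setminus B}(\lambda_\psi)\|\rho^{(\delta)}-\rho_G\|\to0.
\label{goal}
\end{equation}
Passing to a subsequence, we may assume that one of the following two cases
holds for all $J$.

\medskip
\textit{Thin shells: $\delta\le J^7\mu$.} Here $\eta_1\le\mu/J$. Let
$s^{\rm h}$ and $s^{\rm l}$ be the Stieltjes transforms of the restrictions
$\nu_1^{\rm h}$, $\nu_1^{\rm l}$ of $\nu^{\rm h}$, $\nu^{\rm l}$ to $[-L,L]$.
We use the classical weak type bound for a finite signed measure $m$,
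\[
\Big|\Big\{y:\sup_{t>0}\Big|\int\frac{m(dE)}{E-y-it}\Big|>K\Big\}\Big|
\le C\|m\|/K .
\]
Apply it to $\mu^{-1}\nu_1^{\rm h}$ with a large fixed $K$. Apply it also to
$\mu^{-1}\nu_1^{\rm l}*U_{\eta_1}-\kappa e^{\beta E}\chi_{[-L,L]}$, whose norm
tends to zero by Lemma \ref{flat}, with the square root of this norm as the
threshold. Call $y$ \emph{good} if it lies in $\Omega$ and in neither
exceptional set.

Let $y_J$ be good and $y_J\to y\in(-L,L)$. The functions
$\mu^{-1}s^{\rm l}(y_J+\mu\zeta)$ and $\mu^{-1}s^{\rm h}(y_J+\mu\zeta)$ have
non-negative imaginary part for $\Im\zeta>0$, so they form normal families.
Convolution with $U_{\eta_1}$ changes $s^{\rm l}(z)$ by at most
$C\eta_1\Im s^{\rm l}(z)/\Im z$ when $\Im z\ge2\eta_1$. Hence on the imaginary
axis the first function tends to the boundary value at $y$ of the Stieltjes
transform of $\kappa e^{\beta E}\chi_{[-L,L]}$. By the Vitali theorem it tends
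to this constant locally uniformly. The second function is bounded by $K$ at
$\zeta=i$. Since $y_J$ is at distance at least $J^6\theta$ from the heavy
energies,
\[
\Im s^{\rm h}(y_J+i\mu)\le\frac{2\mu}{J^6\theta}\,
\Im s^{\rm h}(y_J+iJ^6\theta)\le2KJ^{-6}\mu .
\]
So all its limit points are real constants.

Let $\cR$ consist of the $\lambda\in\Delta$ for which all
$\omega_\alpha(\lambda)$ are good, $\dist(\lambda,B)\ge\theta$ and
$\dist(\lambda,\partial\Delta)\ge1/K$. Then
$|\Delta\setminus\cR|\le C/K+o(1)$. Put $\eta=\mu/J$ and $z=\lambda+i\eta$. Let
$A$ be a hermitian $n\times n$ matrix with $\Tr A\rho_G=0$. We claim that,
uniformly in $\lambda\in\cR$,
\begin{equation}
\Im f(z)=\pi\mu\big(\kappa e^{\beta(\lambda-H_S)}+o(1)\big),\qquad
\E\Tr(A\,\Im G(z))^2=o(NJ). \label{claim}
\end{equation}
By the preceding paragraph it is enough to check this along sequences for which
$\lambda\to\lambda_*$ and, locally uniformly in $\Im\zeta>0$,
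\begin{equation}
\mu^{-1}s_1(\omega_\alpha(\lambda)+\mu\zeta)\to\Lambda_\alpha,\qquad
\Im\Lambda_\alpha=\pi\kappa e^{\beta(\lambda_*-h_\alpha)}, \label{reg}
\end{equation}
with constants $\Lambda_\alpha$.

Put $\Lambda=\sum\Lambda_\alpha P_\alpha$. In (\ref{exp}) let $Z/\mu$ range
over a small closed ball around $\Lambda$, on which the imaginary part is
positive definite. No row of $\Sigma$ vanishes, so
$(\zeta_\alpha-\omega_\alpha(\lambda))/\mu$ stays in a compact subset of the
upper half-plane. By (\ref{reg}), $\cF_z(X)-f_0(\lambda)=\mu(\Lambda+o(1))$.
The Brouwer theorem gives $f(z)=f_0(\lambda)+\mu(\Lambda+o(1))$, which is the
first half of (\ref{claim}).

At $X=f(z)$ we have $s(\zeta_\alpha)\to0$ and
\[
\frac{\Im s(\zeta_\alpha)}{\Im\zeta_\alpha}\to
\frac{g_\alpha}{(\Sigma\rho_G\Sigma)_{\alpha\alpha}},\qquad
s'(\zeta_\alpha)\to0 .
\]
Here we used (\ref{reg}), its derivative in $\zeta$, and $s_0'\to0$. Let $Y$
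and $Y'$ be the matrices in (\ref{two}) for $z'=\bar z$ and $z'=z$. For $z'=z$
the analog of (\ref{MM}) has the coefficients $s'(\zeta_\alpha)$ and
$(s(\zeta_\alpha)-s(\zeta_\gamma))/(\zeta_\alpha-\zeta_\gamma)$,
$\alpha\ne\gamma$. They tend to zero, so $Y'\to0$.

Next, $GG^*=G^*G=\eta^{-1}\Im G$. Together with (\ref{one}) and the first half
of (\ref{claim}), this gives $\|Y\|\le CJ$ and $\Tr Y=o(J)$. By (\ref{two}) and
(\ref{MM}), every limit point of $Y/J$ is a diagonal matrix
$\sum y_\alpha g_\alpha P_\alpha$ of trace zero with
\[
y_\alpha=\sum_\gamma|\Sigma_{\alpha\gamma}|^2g_\gamma y_\gamma\Big/
\sum_\gamma|\Sigma_{\alpha\gamma}|^2g_\gamma .
\]
By the maximum principle on our connected graph the $y_\alpha$ are equal, hence
zero. Thus $Y=o(J)$. The second half of (\ref{claim}) follows from
$\E\Tr(A\,\Im G)^2=\frac N2\Re\Tr A(Y-Y')$.

We pass to eigenvectors. Let $\mathcal P(x)=\pi^{-1}\eta/(x^2+\eta^2)$ and
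$\vartheta(x)=\int_{\cR}\mathcal P(x-\lambda)d\lambda\le1$. Outside $\Delta$ we
have $\vartheta\le CK\eta$, and $nN\eta=o(\cN)$. So (\ref{one}) and the first
half of (\ref{claim}) give
\begin{equation}
\E\sum_{\lambda_\psi\in\Delta}\vartheta(\lambda_\psi)\ge(\kappa-C/K-o(1))\cN.
\label{many}
\end{equation}
By the H\"older inequality,
\[
\vartheta(x)^5\le\Big(\int\mathcal P^{3/4}\Big)^4
\int_{\cR}\mathcal P(x-\lambda)^2d\lambda
=C\eta\int_{\cR}\mathcal P(x-\lambda)^2d\lambda .
\]
In the eigenbasis, $\Tr(A\,\Im G)^2$ is a sum of non-negative terms. Keeping
the diagonal ones and integrating over $\cR$, we find
\[
\E\sum_\psi\vartheta(\lambda_\psi)^5\langle\psi|A|\psi\rangle^2
=o(\eta NJ)=o(\cN).
\]
Let $A$ run over a basis of the admissible matrices, and fix $\varepsilon>0$.
On average, only $o(\cN)$ eigenvectors have both
$\vartheta(\lambda_\psi)\ge1/K$ and $\|\rho^{(0)}-\rho_G\|\ge\varepsilon$.
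Those with $\vartheta(\lambda_\psi)<1/K$ contribute at most $(1/K+o(1))\cN$ to
(\ref{many}). They include all eigenvectors with $\lambda_\psi\in B$, since
$\vartheta\le C/J$ on $B$. Letting $K\to\infty$ after $J\to\infty$, we get
\begin{equation}
\liminf\mathbf P\{\lambda_\psi\notin B,\ \|\rho^{(0)}-\rho_G\|<\varepsilon\}
\ge\kappa. \label{frac}
\end{equation}
This implies (\ref{room}), and hence (\ref{close}) and (\ref{pure}). In
particular $\mathbf P\{\lambda_\psi\notin B\}\to\kappa$, so (\ref{frac}) gives
(\ref{goal}) with $\rho^{(0)}$ in place of $\rho^{(\delta)}$. For $\delta>0$,
the matrix $\rho^{(\delta)}$ is the average of $\rho^{(0)}$ over a shell, and
$B$ is a union of shells. So (\ref{goal}) follows by convexity of the norm.

\medskip
\textit{Thick shells: $\delta>J^7\mu$.} Put $d=\delta/J$. Call
$\lambda\in\Delta$ \emph{bad} if it lies in $B$, or is within $d$ of an
endpoint of a shell, or satisfies $\dist(\omega_\gamma(\lambda),\Omega)>d$ for
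some $\gamma$. Since $\eta_1=J^{-7}d$, the $2\eta_1$-neighborhood of the bad
set has measure $o(1)$; for the third kind of points this follows from
(\ref{small}). By Lemma \ref{flat}, the image of the bad set under each
$\omega_\alpha$ has $\nu^{\rm l}$-mass $o(\mu)$.

For a shell $\Delta'\not\subset B$, let $\Pi_{\Delta'}$ project onto the span
of all $|\alpha j\rangle$ with $j$ light and $E_j\in\omega_\alpha(\Delta')$.
Lemma \ref{line} applies whenever $\lambda_\alpha(E_j)$ is not bad. Summing
over these shells, we get
\[
\E\sum_{\Delta'}\Tr\Pi_{\Delta'}(1-\chi_{\Delta'}(H))=o(\cN).
\]
Also $\Tr_R\Pi_{\Delta'}=N\sum_\alpha\nu^{\rm l}(\omega_\alpha(\Delta'))P_\alpha$.
The light mass near the endpoints is $o(\mu)$, so Lemma \ref{flat} and
(\ref{omega}) give
\begin{equation}
\sum_{\Delta'}\Big\|\Tr_R\Pi_{\Delta'}-\kappa N\mu\,e^{-\beta H_S}
\int_{\Delta'}e^{\beta\lambda}d\lambda\Big\|_1=o(\cN). \label{cells}
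\end{equation}
The traces of all the $\Pi_\alpha$ and $\Pi_{\Delta'}$ add up to
$(1+o(1))\cN$. The projections $\chi_{B_\alpha}(H)$ and $\chi_{\Delta'}(H)$ add
up to $\chi_\Delta(H)$. By (\ref{heavy}) and Lemma \ref{count}, we may apply
Lemma \ref{proj} to these two families. It gives (\ref{close}), and shows that
(\ref{cells}) holds in expectation with $\chi_{\Delta'}(H)$ in place of
$\Pi_{\Delta'}$. The latter implies (\ref{goal}). Result II is proved.

\section{Parts with an Arbitrary Density of States}

We prove Result III. Let $\mathcal Z\in(0,1]$ be the minimum that defines
$\beta$, and let $Q(y)=\mathcal Z^{-1}e^{-\beta y}q(x_0+y)$. Then
$\nu(dE)=\mathcal Z^Je^{\beta E}Q^{*J}(E)dE$. Put $\eta_2=(\mathcal Z/2)^J$ and
$F_J=Q^{*J}*U_{\eta_2}$. We first prove a ratio limit theorem (cf.\
\cite{St67}) on this exponentially small scale:
\begin{equation}
F_J(0)\ge e^{-o(J)},\qquad F_J(E)/F_J(0)\to1\ \text{ locally uniformly}.
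\label{ratio}
\end{equation}

Write $F_J=\phi*Q^{*m}$ with $m=\lfloor J/2\rfloor$ and
$\phi=Q^{*(J-m)}*U_{\eta_2}$. By Fourier inversion and the Riemann--Lebesgue
lemma, for a large fixed $T$,
\[
0\le\phi\le T/\pi+\eta_2^{-1}\sup_{|t|>T}|\hat Q(t)|^{J/2}\le C .
\]
We now use the Bernoulli part decomposition \cite{Mi73}. There is $t_0>0$ such
that for $|t|\le t_0$ the function $Q_1=\min(Q,Q(\cdot+t))$ has mass at least
$1/2$. Clearly $Q\ge Q_1*\frac12(\delta_0+\delta_t)$. So $Q^{*m}$ is a mixture
of translates of the law of $t$ times a binomial $(l,\frac12)$ variable, where
$l\ge m/4$ except with exponentially small probability. Outside a set of
exponentially small mass, neighboring binomial probabilities have a ratio
within $\varepsilon$ of $1$. Thus for every $\varepsilon>0$, all $E$ and
$|t|\le t_0$,
\begin{equation}
|F_J(E+t)-F_J(E)|\le\varepsilon F_J(E)+Ce^{-b(\varepsilon)J}. \label{harn}
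\end{equation}
By the choice of $\beta$, the Laplace transform of $Q$ is everywhere at least
$1$. So the large deviation rate function of $Q$ vanishes at $0$. Cram\'er's
theorem, which on the real line needs no moment condition, then provides points
$y_J=o(J)$ with $F_J(y_J)\ge e^{-o(J)}$. Applying (\ref{harn}) $o(J)$ times
with $\varepsilon=1/4$ gives the first part of (\ref{ratio}). The second part
then follows from (\ref{harn}).

In this section put $\mu=\mathcal Z^JF_J(0)$. Then $\eta_2=o(\mu)$ and
$\mu^{-1}\nu*U_{\eta_2}\to e^{\beta E}$ locally uniformly. The concentration
function of $q^{*J}$ tends to zero, so $\nu\to0$ vaguely and $\mu\to0$. Split
$s=s_0+s_1$ as in Section 5. For $|\Re\zeta|\le L-1$ and $\Im\zeta\asymp\mu$ we
have $\Im s_0(\zeta)=o(\mu)$ and $|s_1(\zeta)|\le C\mu\log(1/\mu)$. A shift by
at most $\eta_2$ changes the Poisson kernel by a factor $1+o(1)$. Therefore,
uniformly in such $\zeta$,
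\begin{equation}
s(\zeta)=o(1),\qquad\Im s(\zeta)=\pi\mu(e^{\beta\Re\zeta}+o(1)). \label{strip}
\end{equation}

Let $z=\lambda+i\eta$ with $\lambda\in\Delta$ and $0<\eta\le\mu/J$. Consider
the compact convex set of matrices $X$ with
\[
\|\Re X\|\le\varepsilon_J,\qquad
\|\mu^{-1}\Im X-\pi e^{\beta(\lambda-H_S)}\|\le\varepsilon ,
\]
where $\varepsilon$ is small and fixed and $\varepsilon_J\to0$ slowly enough.
Put $Z=\eta+\Sigma\,\Im X\,\Sigma$. The number $\zeta_\alpha$ is an eigenvalue
of $z-H_S+\Sigma X\Sigma$ with a unit eigenvector $|\alpha\rangle+o(1)$. Hence
$\Im\zeta_\alpha=Z_{\alpha\alpha}+o(\mu)$, which is of exact order $\mu$
because $\Sigma P_\alpha\ne0$. By (\ref{imF}), (\ref{MM}) and (\ref{strip}),
\[
\cF_z(X)=o(1),\qquad\Im\cF_z(X)=\pi\mu\big(e^{\beta(\lambda-H_S)}+o(1)\big).
\]
So $\cF_z$ maps the set into itself, and its fixed point there is $f(z)$. Thus
$\Im f(z)=\pi\mu(e^{\beta(\lambda-H_S)}+o(1))$, uniformly in $\lambda$ and
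$\eta$. Apply this on a slightly larger interval and let $\eta\to0$ in the
Stieltjes inversion formula. We find that $e_J$ has the density
$\mu(e^{\beta(\lambda-H_S)}+o(1))$ uniformly on $\Delta$. This proves Result
III.

\section*{Appendix}

(i) \textit{Proof of Lemma \ref{llt}.} For each $t_0>0$ and large $J$ we have
$|\varphi_J|\le1-b$ on $t_0\le|t|\le T_J$. Near zero,
$|\varphi_J(t)|\le e^{-bt^2}$ and
$\varphi_J(t/\sqrt J)^J-e^{-\sigma^2t^2/2}\to0$. Since
$\hat m_1=(2\pi J\sigma^2)^{1/2}\varphi_J^J$, the case $\tau\equiv1$ follows by
Fourier inversion and dominated convergence.

Let $0<c<\infty$ and write $\tau(\xi)=\int\check\tau(y)e^{iy\xi}dy$. Let
$\Psi(y,t,\phi)$ be the characteristic function of
\[
\sum_i\big(\ell_i(\bk_i)-\cH(Jp_i),\ (x_i-\bar x)(\bk_i-Jp_i),\ \bk_i-Jp_i\big).
\]
Then $m_\tau*V_J(E)$ equals
\[
\frac{(2\pi J\sigma^2)^{1/2}}{(2\pi)^2\,\mathbf P\{\sum\bk_i=J\}}
\iiint_{|\phi|\le\pi}\check\tau(y)\,\Psi(y/\sqrt J,t,\phi)\,\hat V_J(t)
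e^{-itE}\,dy\,dt\,d\phi ,
\]
and $\mathbf P\{\sum\bk_i=J\}\sim(2\pi J)^{-1/2}$. The region $|y|>J^{1/4}$ is
negligible, since $\check\tau$ decays faster than any power.

The means $Jp_i=u(x_i)/c+o(1)$ stay in a compact subset of $(0,\infty)$. So the
summands are independent centered vectors with bounded third moments, and the
total covariance divided by $J$ converges. The limit is non-degenerate, because
$\log l!$ is not affine in $l$ and $q$ is a density. Hence
$|\Psi(y,t,\phi)|\le e^{-bJ(y^2+t^2+\phi^2)}$ in a fixed neighborhood of zero,
and $\Psi(\cdot/\sqrt J)$ tends to a Gaussian characteristic function.

For $|y|\le J^{1/4}$, each factor of $\Psi(y/\sqrt J,t,\phi)$ differs by
$O(J^{-1/4})$ from its value at $y=0$, whose modulus is bounded below. So for
$|t|\le T_J$ and $(t,\phi)$ outside a fixed neighborhood of zero,
\[
|\Psi(y/\sqrt J,t,\phi)|\le
\exp\{CJ^{3/4}-J(1-\Re e^{i\phi}\varphi_J(t))\}\le e^{-bJ}.
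\]
Rescale $t$ and $\phi$ by $\sqrt J$ and use dominated convergence. The last two
components are uncorrelated, with variances $J\sigma^2$ and $J$. The limit is
therefore the expectation of $\tau$ of the first component of the limiting
Gaussian vector, given that the other two vanish. Finally,
$\ell_i(l)=Jp_i-l\log(Jp_i)+\log l!$, and $\log(Jp_i)$ is affine in $x_i$. So
the conditional variance is (\ref{v}), and the limit is $\bar\tau$.

\bigskip
(ii) \textit{Uniqueness in (\ref{dyson}) at a given $z$.} Let $X_1$ and $X_2$
be solutions with positive imaginary parts. Their difference is a fixed point
of $Z\mapsto\int M_{X_1}\Sigma Z\Sigma M_{X_2}d\nu$. Formula (\ref{imF}), which
also holds with $M_X$ and $M_X^*$ interchanged, gives
\[
\int M_{X_1}\Sigma\,\Im X_1\,\Sigma M_{X_1}^*d\nu<\Im X_1,\qquad
\int M_{X_2}^*\Sigma\,\Im X_2\,\Sigma M_{X_2}d\nu<\Im X_2 .
\]
By the Schwarz inequality the map is a strict contraction in the norm
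$\|(\Im X_1)^{-1/2}Z(\Im X_2)^{-1/2}\|$. Hence $X_1=X_2$.

\bigskip
(iii) \textit{Proof of (\ref{two}).} Let $T=G(z)AG(z')$, so that
$(H_0-z)T+\mathcal VT=AG(z')$. Gaussian integration by parts in the second term
gives
\[
\E\,(H_0-z-\Sigma\langle G(z)\rangle\Sigma)\,T
=\E\,(A+\Sigma\langle T\rangle\Sigma)\,G(z').
\]
By the Poincar\'e inequality, used as in \cite{LP15}, the entries of
$\langle G(z)\rangle$ and $\langle T\rangle$ have standard deviations
$O(N^{-1}\eta^{-2})$ and $O(N^{-1}\eta^{-3})$. Using also (\ref{one}) and
$\|T\|\le C\eta^{-2}$, we may replace $\langle G(z)\rangle$, $\langle T\rangle$
and $\E G(z')$ by $f(z)$, $Y$ and $M(z')$ with an error $O(N^{-1}\eta^{-7})$.
It remains to multiply on the left by $M(z)$, whose norm is at most
$\eta^{-1}$, and to apply $\langle\,\cdot\,\rangle$.

\end{document}
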